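# Certifying Planar Surface Code States with Local Random Measurement: Easy and Hard Codes in One Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Haar random measurements cannot efficiently certify GHZ-like states, and it has been asked how this obstacle relates to quantum phases and error-correcting codes. We answer this question for sparse stabilizer codes with one logical qubit. All pure code states can be certified from polynomially many samples if and only if the single-shot readout error of every logical Pauli operator is at least inverse polynomial. The planar square-lattice surface code, of distance $L$ on $N$ qubits, meets this condition. On the code space, each logical Pauli operator has an unbiased estimator with variance at most $12N$, although its Pauli strings have size at least $L$. Every pure code state can be certified to infidelity $\epsilon$, against arbitrary lab states, from $O(N^3/\epsilon^2)$ samples. In contrast, a depth-three circuit with ancillas produces a surface code whose states, away from the two logical basis states, need $e^{\Theta(L)}$ samples at fixed $\epsilon$. The known operator-size bound is only $O(\sqrt N)$ for these states. The obstacle therefore does not extend to all long-range entangled states, and it is not a property of the phase.

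---

***Introduction.—*** Quantum processors now prepare logical qubits that are spread over many physical qubits, most often in the surface code [1,2]. The information in such a state is hidden from every small group of qubits. This protects it from noise, but it also complicates certification, the task of checking that the prepared state is the intended one. When the measurement bases may depend on the target, the task is well understood. Pauli measurements certify stabilizer states [3], and adaptive single-qubit measurements certify every pure state [4].

Randomized measurements instead collect data without reference to a target [5,6]. Nonadaptive single-qubit measurements suffice for Haar-typical states [7–9], but these results do not cover code states. Chen and Zhang [10] bounded the fluctuation of estimators built from local Haar data in terms of operator size. They showed that GHZ-like states are exponentially hard, interpreted this as an obstacle for long-range entanglement, and asked for its relation to phases and codes. They also showed that an unbiased estimator of a Pauli string of size $k$ has worst-case variance at least $3^k$. Estimating a logical string of a distance-$L$ code therefore costs at least $3^L$.

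Studies of monitored codes suggest that better decoding is possible. Lee and Yoshida [11] examined which logical operator is measured by random Pauli measurements, and noted that these probabilities govern logical shadow tomography; see also Ref. [12]. Eckstein *et al.* [13] decoded outcomes along a fixed tilted axis into snapshots of the logical qubit. Using numerics and a network model, they found a regime in which the snapshots are tomographically complete. Related ensembles are studied in Ref. [14]. To our knowledge, no bound subexponential in $L$ has been proved for certifying surface code states from local Haar data.

In this work, we prove a polynomial bound for the planar square-lattice code with ideal measurements. The proof rests on two inequalities. The first holds for every stabilizer code with one logical qubit: a logical Pauli operator can be hard to estimate only if another one is read out almost perfectly. The second holds for every planar surface code with one logical qubit: the logical $Y$ is never read out almost perfectly. On the square lattice, self-duality rules out almost perfect readout of $X$ and $Z$ as well. We then construct a code in the same phase whose hardest states need $e^{\Theta(L)}$ samples. The main results are Eqs. (8), (14), (15) and (17).

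***Setup.—*** Each qubit of the lab state $\rho$ is measured along an independent, uniformly random axis. The outcome is a product of spin coherent states $|\mathbf n\rangle=\bigotimes_{e=1}^N|\mathbf n_e\rangle$. Its density is the Husimi function $\langle\mathbf n|\rho|\mathbf n\rangle$ with respect to $\int_{\mathbf n}:=\int d\mathbf n/(2\pi)^N$. Each sphere has total mass 2, and $\int_{\mathbf n}|\mathbf n\rangle\langle\mathbf n|=I$. We write $\mathbf n_{-e}$ for the outcomes of all qubits except $e$, and $|Q|$ for the size of a Pauli string $Q$. A Pauli string maps product states to product states and preserves the measure.

For $0<\epsilon<1$, a test certifies $|\psi\rangle$ if it accepts $|\psi\rangle$ and rejects every $\rho$ with $\langle\psi|\rho|\psi\rangle\le1-\epsilon$, each with probability at least $2/3$. Let $M_\epsilon(\psi)$ be the least number of independent samples for which such a test exists. The classical processing is arbitrary, and $\rho$ need not lie in any code space.

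Consider a stabilizer code with one logical qubit and encoding isometry $V$. Its logical Pauli strings satisfy $\bar\sigma_aV=V\sigma_a$ for $a=x,y,z$. We call the code $w$-sparse if it has independent stabilizer generators $S_1,\dots,S_{N-1}$ of size at most $w$, with each qubit in at most $w$ of them. As in Ref. [13], we decode an outcome into a logical snapshot $\mathbf m(\mathbf n)$:

$$V^\dagger|\mathbf n\rangle\langle\mathbf n|V=\mu(\mathbf n)\,[I+\mathbf m(\mathbf n)\cdot\boldsymbol\sigma].\tag{1}$$

Here $\mu$ is the outcome density of the maximally mixed code state, and $\mathbb E$ will denote the average over $\mu$. The left side has rank at most one, so $|\mathbf m|=1$ wherever $\mu>0$. Elsewhere we set $\mathbf m=0$. A code state with logical Bloch vector $\mathbf r$ has outcome density $\mu(1+\mathbf r\cdot\mathbf m)$.

Acting on $\mathbf n$ with a stabilizer changes neither $\mu$ nor $\mathbf m$. Acting with $\bar\sigma_a$ preserves $\mu$ and rotates $\mathbf m$ by $\pi$ about the axis $a$. Hence $\mathbb E[m_a]=\mathbb E[m_am_b^2]=0$ and

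$$\mathbb E[m_am_b]=\lambda_a\delta_{ab},\qquad\lambda_x+\lambda_y+\lambda_z=1.\tag{2}$$

On the code space, $m_a/\lambda_a$ is therefore an unbiased estimator of $\bar\sigma_a$, with second moment $1/\lambda_a$. We write $\lambda=\min_a\lambda_a$, which is positive by Eq. (S4) below.

The two code eigenstates of $\bar\sigma_a$ have densities $\mu(1\pm m_a)$. With equal priors, the least error in telling them apart from one sample is $p_a=\frac12\mathbb E[1-|m_a|]$. We call $p_a$ the readout error and write $p=\min_ap_a$. Since $1-t\le1-t^2\le2(1-t)$ on $[0,1]$,

$$2p_a\le1-\lambda_a\le4p_a.\tag{3}$$

***Sample Fluctuation and Readout Error.—*** If one readout error is tiny, the snapshots concentrate at two poles and the other two logical operators are hard to estimate. This happens in the repetition code, which contains the GHZ state. The sum rule (2) would also allow the snapshots to spread along a great circle, so that just one operator is hidden. We exclude this possibility in three steps.

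**Step 1.** Define $T_a=\int_{\mathbf n}m_a(\mathbf n)|\mathbf n\rangle\langle\mathbf n|$. Because $\mathbf m$ is invariant under stabilizers, $T_a$ commutes with them and preserves the code space. Equations (1) and (2) give $V^\dagger T_aV=\lambda_a\sigma_a$. Therefore

$$T_aV=\lambda_aV\sigma_a.\tag{4}$$

**Step 2.** Fix a phase convention for single-qubit coherent states. Consider square-integrable functions of $\mathbf n$ whose values are two-component row vectors. Let $\Pi_e$ be the orthogonal projector onto functions of the form $\langle\mathbf n_e|A(\mathbf n_{-e})$, with $A$ a $2\times2$ matrix. These projectors act on different variables, so they commute. Their product $\Pi$ satisfies

$$(\Pi h)(\mathbf n)=\langle\mathbf n|\int_{\mathbf n'}|\mathbf n'\rangle h(\mathbf n'),\qquad1-\Pi\le\sum_e(1-\Pi_e).$$

The second relation is the projector form of the Efron–Stein inequality [15].

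Set $u(\mathbf n)=\langle\mathbf n|V/\sqrt2$, so that $|u|^2=\mu$. The function $m_au$ has squared norm $\lambda_a$. By Eq. (4), its projection is $\Pi(m_au)=\lambda_au\sigma_a$, which has squared norm $\lambda_a^2$. Thus

$$\lambda_a-\lambda_a^2\le\sum_e\|(1-\Pi_e)m_au\|^2.\tag{5}$$

Let $\mathbf b^{(e)}=\mathbb E[\mathbf m\,|\,\mathbf n_{-e}]$. The function $b^{(e)}_au$ lies in the range of $\Pi_e$, so the $e$-th term is at most $\mathbb E[(m_a-b_a^{(e)})^2]$. Summing over $a$ gives

$$1-\sum_a\lambda_a^2\le\sum_e\mathbb E\big[1-|\mathbf b^{(e)}|^2\big].\tag{6}$$

**Step 3.** Fix $e$ and a value of $\mathbf n_{-e}$ with positive marginal density. Write $u\propto\langle\mathbf n_e|A$ with $\operatorname{tr}A^\dagger A=1$. The conditional density of $\mathbf n_e$ is $q=\langle\mathbf n_e|AA^\dagger|\mathbf n_e\rangle\le1$. Equation (1) gives

$$q\,m_a=\langle\mathbf n_e|A\sigma_aA^\dagger|\mathbf n_e\rangle,\qquad A^\dagger A=\tfrac12(I+\mathbf b^{(e)}\cdot\boldsymbol\sigma).$$

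Expand $A\sigma_aA^\dagger=\beta_0I+\boldsymbol\beta\cdot\boldsymbol\sigma$. Taking determinants,

$$|\boldsymbol\beta|^2-\beta_0^2=|\det A|^2=\tfrac14(1-|\mathbf b^{(e)}|^2).$$

It follows that, for every axis $a$,

$$\mathbb E[m_a^2\,|\,\mathbf n_{-e}]\ge\int_{\mathbf n_e}(q\,m_a)^2=2\beta_0^2+\tfrac23|\boldsymbol\beta|^2\ge\tfrac16\big(1-|\mathbf b^{(e)}|^2\big).\tag{7}$$

Each term on the right of Eq. (6) is thus at most $6\lambda$. The left side is at least $1-\max_a\lambda_a$. Together with Eq. (3), this proves our first main result. *For every stabilizer code with $N$ physical qubits and one logical qubit,*

$$\boxed{\ \lambda\ \ge\ \frac{1-\max_a\lambda_a}{6N}\ \ge\ \frac{p}{3N}.\ }\tag{8}$$

Conversely, Eqs. (2) and (3) give $\lambda\le2p$. The readout error therefore determines the largest of the second moments $1/\lambda_a$ up to a factor $6N$.

Certification must also detect lab states outside the code space. In the supplementary material we show that every pure state $\psi$ of a $w$-sparse code satisfies

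$$M_\epsilon(\psi)\le\frac{C_wN}{\lambda^2\epsilon^2}\le\frac{9C_wN^3}{p^2\epsilon^2},\tag{9}$$

where $C_w$ depends only on $w$. We also show, without assuming sparsity, that

$$M_\epsilon(\psi)\ge\frac1{144\,p_a}\qquad\text{whenever }\langle\psi|\bar\sigma_a|\psi\rangle^2\le1-\epsilon.\tag{10}$$

At fixed $w$ and $\epsilon$, all pure states of a code family can therefore be certified from polynomially many samples if and only if $1/p$ is polynomially bounded.

***Planar Code Bound.—*** We now bound a readout error from below. Take a connected graph drawn on the sphere, without loops or bridges, with edges $0,1,\dots,N$. Parallel edges are allowed. Place a qubit on each edge. Let $|\Phi\rangle$ be the unique state stabilized by all stars $\prod_{e\ni v}X_e$ and all plaquettes $\prod_{e\in\partial f}Z_e$.

Every Pauli operator on qubit 0 anticommutes with a star or a plaquette, so this qubit is maximally mixed. Hence

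$$|\Phi\rangle=\frac1{\sqrt2}\sum_{j=0,1}|j\rangle_0\otimes V|j\rangle$$

defines an isometry $V$, which we call a *planar surface code*. Its $N-1$ generators are the stars and plaquettes that avoid edge 0. Let $s,t$ be the endpoints of edge 0, and let $f_0,f_1$ be its two faces. The star at $s$ and the plaquette at $f_0$, with qubit 0 omitted, are $\bar\sigma_x$ and $\bar\sigma_z$.

**Step 1.** We work on the medial graph. Its *nodes* are the edges $0,\dots,N$. Its *links* are the corners $c=(v,f)$, each joining two edges that are consecutive around a vertex $v$ and enclose a face $f$. Orient every link counterclockwise around its vertex. If the edge $e$ has endpoints $v,v'$ and faces $f,f'$, the four links at node $e$ are, in cyclic order,

$$(v,f),\quad(v,f'),\quad(v',f'),\quad(v',f).$$

They point alternately into and out of the node.

For $c=(v,f)$, let $W_c$ be the product of an $X$ string along a dual path from $f_0$ to $f$ and a $Z$ string along a path from $s$ to $v$. Both paths are chosen to avoid edge 0. These are the order–disorder insertions of Kadanoff and Ceva [16]. Closed strings that avoid edge 0 are stabilizers of the code, so $W_cV$ is independent of the paths up to a sign. Up to signs, the four links at a node carry

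$$\begin{aligned}&W_cV,\quad X_eW_cV,\quad X_eZ_eW_cV,\quad Z_eW_cV&&\text{at }e\ne0,\\&V,\quad VX,\quad VXZ,\quad VZ&&\text{at }e=0.\end{aligned}\tag{11}$$

The first line follows by extending the paths along or across $e$. The second line starts from the corner $(s,f_0)$.

**Step 2.** Fix an outcome $\mathbf n$. Let $|\psi_\pm\rangle=V(|0\rangle\pm i|1\rangle)/\sqrt2$ be the eigenstates of $\bar\sigma_y$. Assign to each oriented link the complex currents

$$J_\pm(c)=\langle\mathbf n|W_c|\psi_\pm\rangle^2.$$

Squaring removes the sign ambiguity. The use of a squared fermionic amplitude as a conserved quantity follows Smirnov's work on the Ising model [17].

At a node $e\neq0$, fix one adjacent link $c$. Put $x=\langle\mathbf n_e|$ and $\zeta^\pm_e=\langle\mathbf n_{-e}|W_c|\psi_\pm\rangle\in\mathbb C^2$. For any $\zeta\in\mathbb C^2$,

$$(x\zeta)^2+(xXZ\zeta)^2=(x_0^2+x_1^2)(\zeta_0^2+\zeta_1^2)=(xX\zeta)^2+(xZ\zeta)^2.$$

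By Eq. (11), both currents are conserved at $e$. By the parallelogram law, the four values of $|J_\pm|$ at this node sum to $2|\zeta_e^\pm|^2$.

Now remove a small disk around node 0. What remains is a graph in a disk, with terminals $1,2,3,4$ in cyclic order on its boundary. Put $\alpha_\pm=\langle\mathbf n|\psi_\pm\rangle$ and $P_\pm=|\alpha_\pm|^2$. By Eq. (11), the terminal links carry $J_\pm=(\alpha_\pm^2,-\alpha_\mp^2,-\alpha_\pm^2,\alpha_\mp^2)$. Their orientations alternate. After reversing all links if necessary, the currents injected at the terminals are

$$J_+:\ (\alpha_+^2,\ \alpha_-^2,\ -\alpha_+^2,\ -\alpha_-^2),\qquad J_-:\ (\alpha_-^2,\ \alpha_+^2,\ -\alpha_-^2,\ -\alpha_+^2).\tag{12}$$

**Step 3.** Suppose $\theta=P_+-P_->0$. Multiply both currents by the phase that makes $\alpha_+^2$ positive, and take real parts. This gives two real flows. A real flow on a finite graph decomposes into positively weighted cycles and simple source-to-sink paths, all running in the direction of the flow.

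The first flow injects $P_+$ at terminal 1. At most one of the terminals 2 and 4 is a sink, and it absorbs at most $P_-$. We can therefore select paths from 1 to 3 with total weight $\theta$. In the same way, the second flow contains paths from 2 to 4 with total weight $\theta$.

Let $j_\pm(e)$ be the weights of the selected paths through node $e$. The inflow at a node is half the sum of the absolute flows on its links, so $j_\pm(e)\le|\zeta_e^\pm|^2$. Also $j_\pm(e)\le\theta$. By planarity, every path from 1 to 3 shares a node with every path from 2 to 4. Hence

$$\theta^2\le\sum_{e=1}^Nj_+(e)j_-(e)\le\theta\sum_{e=1}^N\min\{j_+(e),j_-(e)\}.$$

The case $P_->P_+$ is symmetric. Thus, for every outcome,

$$|P_+-P_-|\le\sum_{e=1}^N\min\{|\zeta_e^+|^2,|\zeta_e^-|^2\}.\tag{13}$$

It remains to integrate. For qubit states with Bloch vectors $\mathbf r,\mathbf r'$, the minimum of the two Husimi functions has integral $1-|\mathbf r-\mathbf r'|/4\ge1/2$. Therefore

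$$\min_\pm|\zeta_e^\pm|^2\le2\int_{\mathbf n_e}\min_\pm|\langle\mathbf n|W_c|\psi_\pm\rangle|^2.$$

The string $W_c$ preserves the measure, and $\int_{\mathbf n}\min_\pm P_\pm=2p_y$. Including the mass 2 of the sphere $\mathbf n_e$, each term on the right of Eq. (13) integrates to at most $8p_y$. The left side integrates to $2-4p_y$. This proves our second main result. *For every planar surface code on $N$ qubits,*

$$\boxed{\ p_y\ \ge\ \frac1{4N+2}.\ }\tag{14}$$

***Example 1: Square-Lattice Surface Code.—*** For $L\ge2$, take a grid of vertices with $L$ rows and $L-1$ columns. Join $s$ to every vertex of the first column, join $t$ to every vertex of the last column, and join $s$ to $t$ by edge 0. This gives the standard planar code of distance $L$ [1,2]. It has $N=L^2+(L-1)^2$ qubits and is 4-sparse.

A quarter turn of the patch permutes the qubits, fixes qubit 0, and exchanges the supports of stars and plaquettes. Combined with a Hadamard gate on every qubit, it preserves $|\Phi\rangle$ and so acts on the code as a logical Hadamard gate. It also preserves the measure on outcomes. Hence $\lambda_x=\lambda_z\le1/2$, and Eqs. (3) and (14) give

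$$\lambda_x=\lambda_z=\frac{1-\lambda_y}2\ge p_y\ge\frac1{4N+2}.$$

For $\lambda_y$ there are two cases. Either $\lambda_y>1/2$, or $\max_a\lambda_a\le1/2$ and Eq. (8) gives $\lambda_y\ge1/(12N)$. In both cases $\lambda\ge1/(12N)$. Using Eq. (9), we conclude that *for every pure state $\psi$ of the square-lattice surface code and every axis $a$,*

$$\boxed{\ \operatorname{Var}_\psi(m_a/\lambda_a)\le12N,\qquad M_\epsilon(\psi)=O(N^3/\epsilon^2).\ }\tag{15}$$

This includes encoded magic states. The same argument covers the rotated surface code of odd distance, which is also self-dual. The snapshot $\mathbf m(\mathbf n)$ is determined by the two amplitudes $\langle\mathbf n|V|j\rangle$. These are planar Ising partition functions and can be computed in polynomial time [18].

There is no conflict with the variance bound $3^k$ of Ref. [10]. The observable $T_a/\lambda_a$ agrees with $\bar\sigma_a$ on the code space, but it need not agree elsewhere. Leakage out of the code space is detected separately, by stabilizers of size at most four.

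***Example 2: Surface Code with Repeated Edges.—*** Replace every edge of Example 1, other than edge 0, by eight parallel edges. The result is a 32-sparse planar surface code on $N=8[L^2+(L-1)^2]$ qubits. It is obtained from Example 1 by the map $|j\rangle\mapsto|j\rangle^{\otimes8}$ on each qubit. This map takes seven local ancillas and three layers of CNOT gates, so the two codes are in the same phase.

The added qubits give repeated noisy readings of $Z_e$. In the supplementary material, a Peierls argument of the kind used in Ref. [2] gives

$$p_z\le\tfrac34L\,(5/9)^L.\tag{16}$$

We also show there that $\lambda\ge3^{-9L}$. By Eqs. (9) and (10), *every pure state of this code with $\langle\psi|\bar\sigma_z|\psi\rangle^2\le1-\epsilon$ satisfies*

$$\boxed{\ \frac{(9/5)^L}{108\,L}\ \le\ M_\epsilon(\psi)\ \le\ \frac{e^{O(L)}}{\epsilon^2}.\ }\tag{17}$$

The lower bound holds for every test, including those that use biased or nonlinear functions of the samples.

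The operator-size criterion does not detect this hardness. The right side of the observable-independent bound in Ref. [10] is at most

$$\mathcal B(\psi)=\sup_{\rho\ne|\psi\rangle\langle\psi|}\frac{1-\langle\psi|\rho|\psi\rangle}{\sqrt{R}},\qquad R=\sum_Q3^{-|Q|}\big(\operatorname{tr}[Q\rho]-\langle\psi|Q|\psi\rangle\big)^2,\tag{18}$$

where $Q$ runs over Pauli strings. We prove in the supplementary material that $\mathcal B(\psi)=O(\sqrt N)$ for all pure states of this code.

***Discussions.—*** For sparse stabilizer codes with one logical qubit, we have shown that local Haar certification of all code states is efficient exactly when no logical Pauli operator is read out too reliably. In a planar surface code, only $\bar\sigma_x$ or $\bar\sigma_z$ can be read out that reliably, and self-duality prevents both. The two examples show how far the obstacle of Ref. [10] can be extended. It cannot cover all long-range entangled states, or all states of the surface code phase. On the other hand, that phase contains states that need $e^{\Theta(\sqrt N)}$ samples while the size bound stays polynomial.

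We do not claim that the polynomials in Eq. (15) are optimal. The numerical results of Ref. [13], obtained for a different measurement, suggest that $\lambda_a$ may tend to $1/3$. Our proofs assume noiseless measurements and do not cover codes with several logical qubits, including the toric code on a torus. These cases remain open.

---

## Supplementary Material

### Construction of the certification test

We prove Eq. (9). The single-qubit integrals

$$\int_{\mathbf n}3n_a|\mathbf n\rangle\langle\mathbf n|=\sigma_a,\qquad\int_{\mathbf n}9n_a^2|\mathbf n\rangle\langle\mathbf n|=3I$$

show that $\tilde Q(\mathbf n)=3^{|Q|}\langle\mathbf n|Q|\mathbf n\rangle$ is an unbiased estimator of a Pauli string $Q$ [6]. Its second moment is $3^{|Q|}$ in every state.

Let $H=\sum_j(I-S_j)/2$ count the violated generators, and let $\tilde H=\sum_j(1-\tilde S_j)/2$. For a target $\psi$ with logical Bloch vector $\mathbf r$, define an observable and its unbiased estimator by

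$$\hat\xi=\frac I2+\frac12\sum_a\frac{r_aT_a}{\lambda_a}-\frac H\lambda,\qquad\tilde\xi=\frac12+\frac12\sum_a\frac{r_am_a}{\lambda_a}-\frac{\tilde H}\lambda.\tag{S1}$$

By Cauchy–Schwarz, the middle term of $\tilde\xi$ has absolute value at most $1/(2\lambda)$. The middle term of $\hat\xi$ therefore has norm at most $1/(2\lambda)$.

The operator $\hat\xi$ commutes with $H$. On the code space it equals $|\psi\rangle\langle\psi|$, by Eq. (4). On an eigenspace $H=h\ge1$,

$$I-\hat\xi\ \ge\ \frac12-\frac1{2\lambda}+\frac h\lambda\ \ge\ \frac h{2\lambda}\ \ge\ 1,$$

where we used $\lambda\le1/3$. For any lab state $\rho$, the quantity $\Delta=1-\operatorname{tr}[\hat\xi\rho]$ thus obeys

$$\Delta\ge1-\langle\psi|\rho|\psi\rangle,\qquad\operatorname{tr}[H\rho]\le2\lambda\Delta,\tag{S2}$$

and $\Delta=0$ for the target.

We next bound the variance, writing $\mathbb E_\rho$ for the average over outcomes of $\rho$. If $S_j$ and $S_k$ have disjoint supports, then $\mathbb E_\rho[\tilde S_j\tilde S_k]=\operatorname{tr}[S_jS_k\rho]$. At most $w^2N$ ordered pairs overlap, and for each of them the two sides differ by at most $9^w+1$. Since $H^2\le NH$,

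$$\mathbb E_\rho[\tilde H^2]\le N\operatorname{tr}[H\rho]+w^2(9^w+1)N.$$

Combining this with Eq. (S2),

$$\operatorname{Var}_\rho(\tilde\xi)\le\frac1{2\lambda^2}+\frac{2\,\mathbb E_\rho[\tilde H^2]}{\lambda^2}\le\frac{c_wN(1+\Delta)}{\lambda^2},\tag{S3}$$

where $c_w$ depends only on $w$.

The test accepts if the mean of $\tilde\xi$ over $M$ samples is at least $1-\epsilon/2$. By Chebyshev's inequality, it rejects the target with probability at most $4c_wN/(M\lambda^2\epsilon^2)$. If the fidelity is at most $1-\epsilon$, then $\Delta\ge\epsilon$, and acceptance requires a deviation of at least $\Delta/2$. This has probability at most

$$\frac{4c_wN(1+\Delta)}{M\lambda^2\Delta^2}\le\frac{8c_wN}{M\lambda^2\epsilon^2}.$$

Taking $M=\lceil24c_wN/(\lambda^2\epsilon^2)\rceil$ proves the first inequality of Eq. (9). The second follows from Eq. (8).

### Lower bound for arbitrary tests

We prove Eq. (10). If $r_a^2\le1-\epsilon$, the state $\bar\sigma_a|\psi\rangle$ must be rejected, because its fidelity with the target is $r_a^2$. The two states have outcome densities $\mu(D\pm E)$, where

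$$D=1+r_am_a\ge1-|r_a|>0,\qquad E=\sum_{b\ne a}r_bm_b.$$

We have $|E|\le D$ and $E^2\le(1-r_a^2)(1-m_a^2)$. It follows that

$$\sqrt{D^2-E^2}\ge D-E^2/D\ge D-2(1-m_a^2).$$

The Bhattacharyya coefficient $\kappa=\mathbb E\sqrt{D^2-E^2}$ of the two densities therefore satisfies $1-\kappa\le2(1-\lambda_a)\le8p_a$.

For $M$ independent samples, the squared total variation distance is at most $1-\kappa^{2M}\le16Mp_a$. A valid test needs distance at least $1/3$. Hence $M\ge1/(144p_a)$.

### Readout error of the code with repeated edges

We prove Eq. (16). Let $G$ be the graph of Example 1 with edge 0 deleted. A *cut* is the indicator vector of the edges leaving some vertex set, and cuts are closed under addition modulo 2. The state $|\Phi\rangle$ is the uniform superposition of all cuts of the full graph. Thus $V|1\rangle$ in Example 1 is a superposition of the cuts $x$ of $G$ whose vertex set contains exactly one of $s,t$. The state $V|0\rangle$ is a superposition of the other cuts.

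In Example 2, each $|x\rangle$ is replaced by $|x\rangle^{\otimes8}$. Discard one qubit from each group of eight parallel edges. The remaining state is a classical mixture of the product states $|x\rangle^{\otimes7}$. Given $x$, the data from different groups are independent, and the data from group $e$ have a density $q_{x_e}$. On a single qubit, $\int_{\mathbf n}|\langle\mathbf n|0\rangle\langle\mathbf n|1\rangle|=\pi/4$. Therefore

$$\beta:=\int\sqrt{q_0q_1}=(\pi/4)^7,\qquad3\beta<5/9.$$

Let the decoder find a cut $\hat x$ of maximum likelihood and report its logical value. If the report is wrong, the edges of $x+\hat x$ separate $s$ from $t$. They then contain a minimal separating set $\gamma$, which is itself a cut. Comparing the likelihoods of $\hat x$ and $\hat x+\gamma$ gives

$$\prod_{e\in\gamma}\frac{q_{1-x_e}}{q_{x_e}}\ge1.$$

For fixed $\gamma$, Markov's inequality applied to the square root bounds the probability of this event by $\beta^{|\gamma|}$.

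By planar duality, $\gamma$ is a self-avoiding dual path from $f_0$ to $f_1$. It crosses all $L$ rows, so its length $k$ is at least $L$. There are $L$ choices for its first step and at most three for each later step. Hence

$$p_z\le\sum_{k\ge L}L\,3^{k-1}\beta^k\le\frac L3\cdot\frac{(5/9)^L}{1-5/9}=\frac34L\,(5/9)^L.$$

For the upper bound in Eq. (17), consider any stabilizer code with one logical qubit, and let $Q=\bar\sigma_a$. Unbiasedness of $\tilde Q$ on the two logical eigenstates gives $\mathbb E[\tilde Qm_a]=1$. Since $\mathbb E[\tilde Q^2]=3^{|Q|}$, Cauchy–Schwarz yields

$$\lambda_a\ge3^{-|\bar\sigma_a|}.\tag{S4}$$

In Example 2, $|\bar\sigma_x|=8L$, $|\bar\sigma_z|=L$ and $|\bar\sigma_y|\le9L$. Thus $\lambda\ge3^{-9L}$.

### Comparison with the operator-size bound

We bound $\mathcal B(\psi)$ in Eq. (18) for Example 2. Let $\eta=1-\langle\psi|\rho|\psi\rangle$ be the infidelity, and let $\ell=1-\operatorname{tr}[V^\dagger\rho V]$ be the weight outside the code space.

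Suppose first that $\ell\ge\eta/4$. Then $\sum_j(1-\operatorname{tr}[S_j\rho])=2\operatorname{tr}[H\rho]\ge2\ell\ge\eta/2$. Keeping only the generators in $R$ and applying Cauchy–Schwarz gives

$$R\ge3^{-32}\,\frac{\eta^2}{4N}.$$

Suppose instead that $\ell<\eta/4$. Put $t_a=\operatorname{tr}[V^\dagger\rho V\sigma_a]$. From $1-\eta=(1-\ell+\mathbf r\cdot\mathbf t)/2$ we obtain

$$\mathbf r\cdot(\mathbf r-\mathbf t)=2\eta-\ell>\sqrt3\,\eta.$$

Some axis therefore has $|r_a-t_a|\ge\eta$. For any stabilizer $S$, the string $Q=\bar\sigma_aS$ commutes with the code projector, so $|\operatorname{tr}[Q\rho]-t_a|\le\ell$. Each such string contributes at least $3^{-|Q|}(3\eta/4)^2$ to $R$.

Choose one $ZZ$ generator in each of $L^2$ different groups of parallel edges, and let $S$ range over their products. Using $|Q|\le9L+|S|$,

$$R\ge\frac9{16}\,\eta^2\,3^{-9L}\,(10/9)^{L^2}.$$

The coefficient of $\eta^2$ tends to infinity with $L$. In both cases $R=\Omega(\eta^2/N)$, and so $\mathcal B(\psi)=O(\sqrt N)$.

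### Random Pauli measurements

Equations (8) and (15) also hold when each qubit is measured in a uniformly random Pauli basis. The measure on each sphere then gives mass $1/3$ to each of six points. It is Clifford invariant and agrees with the Haar measure on polynomials of degree at most three.

The proofs of Eqs. (8) and (15) use only these properties, apart from the single-qubit overlap $1/2$ after Eq. (13). That overlap becomes

$$1-\tfrac16\sum_a|r_a-r_a'|\ge1-1/\sqrt3>2/5.$$

Equation (14) is then replaced by $p_y\ge1/(5N+2)$, which still gives $\lambda\ge1/(12N)$ in Example 1. In this setting $\lambda_a$ is the probability that $\bar\sigma_a$ is measured, the quantity considered in Ref. [11].
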